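# When Is End-to-End Benchmarking Enough? The Cost of Learning Best Paths in Quantum Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum network with basic switches can be benchmarked only end to end, and the signal shrinks multiplicatively at every hop. Existing guarantees for learning the highest-fidelity path in this setting either test paths one by one or assume that every path carries a constant signal. We drop this assumption and determine when path-level benchmarking can replace link-level benchmarking. The answer is a combinatorial parameter $B$, the *barrier* of the network. On every undirected network with $L$ links, our algorithm pays a one-time cost of $L^{O(1)}e^{O(B)}$. Its remaining cost is polynomial in $L$, the inverse gap, and the inverse signal of the best path. Conversely, on every topology with enough parallel links, any protocol needs $e^{\Omega(B)}$ probes, even if the best path is noiseless and the end nodes have unlimited quantum capabilities. We also bound $B$ in terms of the diameter, so the length of the longest path disappears from the exponent. Finally, we show that finding the best path can be exponentially cheaper than network tomography.

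## I. Introduction

Quantum networks carry quantum states between distant users through switches joined by noisy links [2]. Applications need a route of high fidelity, and fidelities are learned by benchmarking [3], which consumes quantum resources.

Wang et al. [1] formalized this task for two kinds of hardware. Advanced switches allow each link to be benchmarked. Basic switches allow only whole source–destination paths to be benchmarked. They gave an algorithm for each case, with resource bounds of similar form. This raises a design question: are advanced switches ever needed to find the best path efficiently?

The bounds in [1] do not settle this question. The signal of a path is the product of its link parameters, and the path-level analysis assumes a constant lower bound on this product for *every* path [1, proof of Lemma 3]. In a large network, most paths are long and their signals are exponentially small. A learner cannot simply discard long paths, because a long chain of excellent links may be the best route. It must find such a chain using only probes whose signal is strong enough to measure.

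This paper makes the following contributions.

- We define the barrier $B$, which depends only on the topology and on known floors for the link parameters. With a common floor $p_{\min}$ and hop diameter $D$, we show that $B\le(2D+1)\log(1/p_{\min})$ (Section III).
- We give a path-level algorithm for all undirected networks. Its only exponential cost is an additive term $L^{O(1)}e^{O(B)}$. Given an upper bound on $B$, it runs without enumerating paths (Section IV).
- We prove a lower bound of $e^{\Omega(B)}$ for every topology with enough parallel links. Two per connection suffice when $p_{\min}\ge1/2$. On such networks, **path-level benchmarking has polynomial cost if and only if $B=O(\log L)$**, whereas link-level benchmarking always does (Section V).
- We exhibit networks of diameter two where our algorithm has polynomial cost, but the estimation guarantee underlying the path-level algorithm of [1] requires $2^{\Omega(L)}$ probes (Section V).

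## II. Background

### A. Quantum Network

As in [1], each link $\ell$ is modeled as a qubit depolarizing channel with parameter $p_\ell$. With probability $p_\ell$ it delivers its input intact, and otherwise it outputs the maximally mixed state. A path $P$ is then a depolarizing channel with parameter
$$p(P)=\prod_{\ell\in P}p_\ell$$
and average fidelity $(1+p(P))/2$.

### B. Network Benchmarking

A call $\texttt{Bench}(P)$ costs $|P|$ units of quantum resources and returns an independent sample. We assume that the mean $\hat p$ of $N$ samples satisfies
$$\Pr\Big(|\hat p-p(P)|>\sqrt{C\log(2/\delta)/N}\Big)\le\delta \tag{1}$$
for a known constant $C$. This is the form of guarantee used in [1], [4]. For example, sending $|0\rangle$ and measuring Pauli $Z$ gives (1) with $C=2$, by Hoeffding's inequality. The error is additive, so a path with a tiny $p(P)$ reveals very little.

## III. Model

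### A. Network Model Parameters

The network is a known connected undirected multigraph with $L$ links and end nodes $s\ne t$. A *segment* is a simple path between any two nodes. The word *path* is reserved for segments from $s$ to $t$, and $\mathcal K$ is the set of all paths. We write $Z[x,y]$ for the part of a segment $Z$ between $x$ and $y$. Set operations on segments and cycles refer to their links, and $w(Z)=\sum_{\ell\in Z}w_\ell$ for any link weights $w$.

The *loss* of link $\ell$ is $\theta_\ell=-\log p_\ell$, so $p(P)=e^{-\theta(P)}$. The learner knows only that
$$0\le\theta_\ell\le c_\ell$$
for given numbers $c_\ell>0$. A common floor $p_\ell\ge p_{\min}$ corresponds to $c_\ell=\log(1/p_{\min})$. Let $d_c$ denote distance under the weights $c$.

### B. Online Learning Problem Formulation

The best path $P^*$ minimizes $\theta(P)$ and is assumed to be unique. Put
$$\theta^*=\theta(P^*),\qquad p^*=e^{-\theta^*},\qquad \Delta=\min\Big\{1,\ \min_{P\ne P^*}\theta(P)-\theta^*\Big\}.$$
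The learner adaptively calls $\texttt{Bench}$ on paths in $\mathcal K$ and must output $P^*$ with probability at least $1-\delta$. It knows neither $p^*$ nor $\Delta$. Its resource complexity $Q$ is the total cost of its calls.

### C. The Barrier

Suppose a noiseless path $P$ is hidden in the network and the learner has already found a subset $F$ of its links. To find more, it must probe a path through a link of $P\setminus F$. It can use $F$ without loss, but any other link $\ell$ may have loss $c_\ell$. The barrier is the loss of the best such probe in the worst such situation:
$$B=\max_{P\in\mathcal K}\ \max_{F\subsetneq P}\ \min\big\{c(R\setminus F):\ R\in\mathcal K,\ R\cap(P\setminus F)\neq\emptyset\big\}. \tag{2}$$

**Lemma 1 (Barrier and radius).** *Let $r=\max_v\min\{d_c(s,v),d_c(t,v)\}$. Then*
$$d_c(s,t)\le B\le 2r+\max_\ell c_\ell .$$

The upper bound holds even when some links lie only on very long paths, as in Section V-C. The barrier can also be far smaller than the radius. For example, take a ladder with $c\equiv1$ whose first rung joins $s$ and $t$. A probe can turn back at the first level containing an undiscovered link, so $B\le3$ for ladders of every length.

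Proofs omitted from the main text appear in the Appendix.

## IV. A Path-Level Algorithm

### A. Algorithm Design

The algorithm grows a subnetwork made of paths whose loss has been verified to be small. Each round attaches short detours to this subnetwork and then finds a nearly best path through every link. Without the second step, each round could add a further detour's loss to the probes. With it, the verified paths keep loss $O(B)$ throughout.

#### 1) Measure subroutine

$\texttt{Measure}(P,M,\eta,\delta)$ averages $\lceil Ce^{2M}\eta^{-2}\log(2/\delta)\rceil$ samples of $\texttt{Bench}(P)$, clips the mean to $[e^{-M},1]$, and returns its negative logarithm.

**Lemma 2.** *With probability at least $1-\delta$, the result is within $\eta$ of $\min\{\theta(P),M\}$.*

This follows from (1), because the clipped logarithm is $e^M$-Lipschitz.

#### 2) Through subroutine

This subroutine receives a list $\mathcal R=(R_1,\dots,R_k)$ of $k\le L$ paths, each of loss at most $T$. It works in their union $H$, which may contain exponentially many paths with very weak signals. It uses two devices.

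A *frame* connects two distinct nodes $x,y$ to the end nodes. Choose $R_i\ni x$, $R_j\ni y$ and $u\in\{s,t\}$. Walk from $y$ along $R_j$ toward $u$ until first reaching $R_i$, at a node $z$ (possibly $z=y$). If $z\ne x$, the frame consists of this walk and the two parts of $R_i$ outside $R_i[x,z]$.

A frame is therefore a pair of node-disjoint segments, possibly single nodes, joining $\{x,y\}$ to $\{s,t\}$. Its loss is at most $2T$. Every pair of distinct nodes of $H$ has a frame, since at most one choice of $u$ gives $z=x$. A segment $Z$ from $x$ to $y$ *fits* the frame $\Phi$ if its interior nodes avoid $\Phi$. In that case $\Phi\cup Z$ is a path.

An *itinerary* is a sequence $(v_0,a_1,v_1,\dots,a_g,v_g)$ with $g\le4$, where each $v_i$ is a node and each $a_i$ is a link or a wildcard. A segment *follows* it if the segment runs from $v_0$ to $v_g$, visits the $v_i$ in order, and consists of the link $a_i$ between $v_{i-1}$ and $v_i$ whenever $a_i$ is not a wildcard. There are $L^{O(1)}$ frames and itineraries.

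**Algorithm 1:** $\texttt{Through}(\mathcal R,T,\Lambda,\epsilon,\delta)$

Run $\lceil\log_2(1/\delta)\rceil$ independent trials of Steps 1–3, and return the union of their final sets $\mathcal P$.

1. *Perturb.* Set $\mu=\epsilon/(24L^4)$ and $M=2T+2\Lambda+4$. Draw each $\xi_\ell$ independently and uniformly from $\{\mu,2\mu,\dots,24L^3\mu\}$. The *score* of a path $P$ is
$$\texttt{Measure}\big(P,M,\mu/2,1/(4J)\big)+\xi(P),$$
where $J=L^{O(1)}$ bounds the number of scores used in a trial.
2. *Build segments.* Set $\mathcal Z=\emptyset$ and repeat $L$ times:
   - Form all segments that are concatenations of at most three pieces, each a link of $H$ or a member of $\mathcal Z$.
   - For each frame $\Phi$ and itinerary $I$, consider the formed segments that fit $\Phi$ and follow $I$. If there are any, select the segment $Z$ for which $\Phi\cup Z$ has the lowest score.
   - Replace $\mathcal Z$ by the set of selected segments.
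3. *Exchange cycles.* Let $\mathcal Y$ be the set of cycles formed by two members of $\mathcal Z$. Set $\mathcal P=\emptyset$ and repeat $L$ times:
   - Take as candidates the paths in $\mathcal Z$ and all paths of the form $P\triangle Y$ with $P\in\mathcal P$ and $Y\in\mathcal Y$.
   - For each link, select the candidate of lowest score containing it, if there is one.
   - Replace $\mathcal P$ by the set of selected paths.

Let $\phi_H(\ell)$ be the least loss of a path in $H$ through $\ell$.

**Lemma 3 (Accuracy of Through).** *Let $0<\epsilon\le1$, and suppose every path in $\mathcal R$ has loss at most $T$. With probability at least $1-\delta$, for every link $\ell$ of $H$ with $\phi_H(\ell)\le\Lambda$, the output contains a path through $\ell$ of loss at most $\phi_H(\ell)+\epsilon$. The output has at most $L\lceil\log_2(1/\delta)\rceil$ paths, and the cost is*
$$O\big(L^{O(1)}e^{4(T+\Lambda)}\epsilon^{-2}\log(2/\delta)\big).$$

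#### 3) Grow algorithm

An *ear* of a subnetwork $A$ is a segment with two distinct ends in $A$ and with no link or interior node in $A$. The $c$-shortest ear through a given link can be found by a minimum-cost flow of value two, with unit node capacities, from the ends of that link to $A$.

**Algorithm 2:** $\texttt{Grow}(b,\delta)$, where $b\ge B$

Number the rounds $i=1,2,\dots$ consecutively across both loops, and put $\delta_i=\delta/(4i^2)$.

1. Let $\mathcal R$ consist of one $c$-shortest path.
2. *Discovery.* For $L+1$ rounds:
   - Let $A$ be the union of $\mathcal R$, and set $\mathcal R^+=\mathcal R$.
   - For each link outside $A$ that lies on an ear $Z$ of $A$ with $c(Z)\le b$, complete one such ear by a frame of $\mathcal R$. Add the resulting path to $\mathcal R^+$.
   - Set $\mathcal P=\texttt{Through}(\mathcal R^+,5b+6,2b,1,\delta_i)$.
   - For each $P\in\mathcal P$, compute $\hat\theta(P)=\texttt{Measure}(P,2b+7,1,\delta_i/|\mathcal P|)$. Add $P$ to $\mathcal R$ if $\hat\theta(P)\le2b+2$ and $P$ enlarges the union of $\mathcal R$.
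3. *Pruning.* Using the last round's values, set $\lambda=1+\min_{P\in\mathcal P}\hat\theta(P)$. Replace $\mathcal R$ by $\{P\in\mathcal P:\hat\theta(P)\le\lambda+2\}$, thinned to at most $L$ paths with the same union.
4. *Refinement.* For rounds with $\epsilon=1/2,1/4,\dots$:
   - Set $\mathcal P=\texttt{Through}(\mathcal R,\lambda+3,\lambda,\epsilon,\delta_i)$.
   - For each $P\in\mathcal P$, compute $\hat\theta(P)=\texttt{Measure}(P,\lambda+1,\epsilon,\delta_i/|\mathcal P|)$.
   - If one estimate is more than $3\epsilon$ below all the others, output its path and stop.

### B. Quantum Resource Complexity Analysis

**Theorem 4 (Resource complexity of Grow).** *Consider any undirected network and any $b\ge B$. With probability at least $1-\delta$, Algorithm 2 outputs $P^*$ and uses*
$$Q=O\!\left(L^{O(1)}\Big(e^{28b}+\frac{1}{(p^*)^{8}\Delta^{2}}\Big)\log^2\frac{2}{\delta\Delta}\right). \tag{3}$$
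*Its classical running time obeys a bound of the same form.*

The first term is the cost of discovery. The second term involves only the signal of the best path, however weak the other paths are.

The input $b$ requires no probes. The value $b=2r+\max_\ell c_\ell$ from Lemma 1 is computable in polynomial time. The exact value $b=B$ can be computed offline by exhaustive search.

## V. A Lower Bound and Its Consequences

### A. A Lower Bound for Every Topology

A *bundle* is a maximal set of parallel links with the same value of $c$. We call a network *multiplexed* if the bundle of each link $\ell$ has at least $\max\{2,e^{c_\ell}\}$ members. Every topology becomes multiplexed when its links are replicated, and doubling suffices when $p_{\min}\ge1/2$. Replication does not change $B$, since the path $R$ in (2) may always use the same copies as $P$.

**Theorem 5 (Lower bound).** *Fix any multiplexed network. Consider a protocol that adaptively chooses paths and sends qubits over them. The end nodes may use arbitrary quantum operations, quantum memory and shared entanglement. Suppose that on every instance with $p^*=1$ and $\Delta\ge\min\{1,\min_\ell c_\ell\}$, the protocol outputs $P^*$ within $N$ channel uses with probability at least $3/4$. Then*
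$$N\ge\tfrac14e^{B/3}.$$

Some redundancy assumption is necessary. A simple ring with $c\equiv1$ has barrier $\Omega(L)$ but only two paths to compare.

### B. When Advanced Switches Are Needed

**Corollary 6.** *Suppose all links have a common floor $p_{\min}\in(0,1)$, and take $\delta=1/4$.*

1. *On every network of hop diameter $D$, the best path can be identified at cost $\mathrm{poly}(L,1/\Delta)\,p_{\min}^{-O(D)}$, and in comparable time.*
2. *On every multiplexed network of hop diameter $D$, some pair of end nodes requires cost at least $\frac14p_{\min}^{-D/3}$.*
3. *Fix $p_{\min}$. A family of multiplexed networks admits path-level identification at cost $\mathrm{poly}(L,1/\Delta)$ if and only if $B=O(\log L)$ on that family.*

*Proof.* We have $p^*\ge e^{-d_c(s,t)}\ge e^{-B}$. Part 1 now follows from Theorem 4 and Lemma 1. For Part 2, choose end nodes $D$ hops apart and apply Lemma 1 and Theorem 5. Part 3 follows from Theorem 4 with $b=B$ and from Theorem 5, whose instances have constant gap. ∎

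For fixed $p_{\min}$, link-level feedback has polynomial cost on every network [1]. Thus, on multiplexed networks, advanced switches give a superpolynomial saving exactly when $B/\log L$ is unbounded. They give no such saving on networks of logarithmic diameter, or on the ladders of Section III. On a multiplexed $n\times n$ grid with end nodes at opposite corners, the worst-case path-level cost at constant gap is $e^{\Theta(n)}$.

### C. Best Paths versus Tomography

Consider a line $s=v_0,v_1,\dots,v_{2n+1}=t$ together with a hub adjacent to all its nodes. Double every link and set $p_{\min}=1/2$. For $n\ge1$ this network has diameter two and $L=8n+6$, so Algorithm 2 has polynomial cost.

**Proposition 7.** *On this network, estimating every path loss to within $1/3$, with probability at least $3/4$, requires at least $2^{n-1}$ channel uses. This holds even on instances with $p^*=1$ and $\Delta=\log2$.*

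The analysis of BeQuP-Path rests on estimates of this kind [1, Lemma 3], so its constant $C_0$ must be exponential in $L$ here. Testing paths separately is also exponential, since there are $2^{\Omega(L)}$ of them.

## VI. Related Works

The closest work is that of Wang et al. [1], which introduced the problem and both feedback models. It extends LinkSelFiE [4], which selects among parallel links. To our knowledge, no earlier work characterizes the cost of path-level identification when signals decay along paths.

For additive link costs, Talebi et al. [5] compare end-to-end and per-link feedback through regret bounds, and Du et al. [6] study pure exploration from aggregate feedback. Signal decay does not arise in those models. Cascading bandits [7], [8] have multiplicative rewards but reveal the first failed link, which is link-level information. Rajaraman et al. [9] study a related start-up cost in nonlinear ridge bandits.

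Network tomography asks which link parameters can be recovered from monitors, both classically [10] and in quantum networks [11], [12]. The progressive etching method of [11] also works inward from the monitors, using gates at internal nodes. Our algorithm uses only source–destination paths and never estimates a link parameter.

Several of our tools have precedents. Cohen-Addad et al. [13] find shortest paths by comparing walks with a common continuation. Frames serve the same purpose, but must keep probes simple and of small loss. The perturbation is the isolation method of Mulmuley, Vazirani and Vazirani [14]. Cycles made of two shortest paths and a link go back to Horton [15]. Lemma 9 recasts the structure of shortest disjoint paths due to Suurballe and Tarjan [16], which is related to rooted cycle bases [17]. We prove the form we need.

## VII. Conclusion

The barrier determines, up to a polynomial, the worst-case cost of learning the best path end to end on every multiplexed topology with a fixed link floor. The upper bound holds on all undirected networks, and its exponent is at most proportional to the diameter.

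These are complexity results. We have not simulated the algorithm, its polynomial factors are large, and the exponents $B/3$ and $28B$ differ by a constant factor. It remains open to find the sharp exponent, to compute or approximate $B$ efficiently, and to characterize networks without parallel links.

## References

[1] X. Wang, M. Liu, X. Liu, Z. Li, M. Hajiesmaili, J. C. S. Lui, and D. Towsley, "Learning best paths in quantum networks," arXiv:2506.12462, 2025.

[2] S. Wehner, D. Elkouss, and R. Hanson, "Quantum internet: A vision for the road ahead," *Science*, 2018.

[3] J. Helsen and S. Wehner, "A benchmarking procedure for quantum networks," *npj Quantum Information*, 2023.

[4] M. Liu, Z. Li, X. Wang, and J. C. S. Lui, "LinkSelFiE: Link selection and fidelity estimation in quantum networks," *IEEE INFOCOM*, 2024.

[5] M. S. Talebi, Z. Zou, R. Combes, A. Proutiere, and M. Johansson, "Stochastic online shortest path routing: The value of feedback," arXiv:1309.7367.

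[6] Y. Du, Y. Kuroki, and W. Chen, "Combinatorial pure exploration with full-bandit or partial linear feedback," arXiv:2006.07905.

[7] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári, "Combinatorial cascading bandits," arXiv:1507.04208.

[8] G. Sharon and W. Zhang, "Stochastic reset pathfinding: Path-level regret for cascading bandits over graph paths," arXiv:2607.15440.

[9] N. Rajaraman, Y. Han, J. Jiao, and K. Ramchandran, "Statistical complexity and optimal algorithms for non-linear ridge bandits," arXiv:2302.06025.

[10] L. Ma, T. He, K. K. Leung, A. Swami, and D. Towsley, "Identifiability of link metrics based on end-to-end path measurements," *ACM IMC*, 2013.

[11] X. Wang et al., "Quantum network tomography for general topology with SPAM errors," arXiv:2511.01074.

[12] A. Kalavampara Raghunadhan et al., "Learnability, identifiability, and monitor placement in quantum network tomography," arXiv:2603.05777.

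[13] V. Cohen-Addad et al., "Combinatorial optimization using comparison oracles," arXiv:2511.15142.

[14] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, 1987.

[15] J. D. Horton, "A polynomial-time algorithm to find the shortest cycle basis of a graph," *SIAM J. Computing*, 1987.

[16] J. W. Suurballe and R. E. Tarjan, "A quick method for finding shortest pairs of disjoint paths," *Networks*, 1984.

[17] D. Eppstein, J. M. McCarthy, and B. E. Parrish, "Rooted cycle bases," *WADS*, 2015.

## Appendix

### A. Proof of Lemma 1

Taking $F=\emptyset$ in (2) gives the lower bound.

For the upper bound, fix $P$ and $F\subsetneq P$. Let $c'$ equal $0$ on $F$ and $c$ elsewhere. Let $h(v)\le r$ be the $c'$-distance from $\{s,t\}$ to $v$. Form a digraph with an arc $u\to v$ for each link $\ell=uv$ satisfying $h(v)=h(u)+c'_\ell$. Every node $v$ is reachable from $\{s,t\}$, and every directed route from $\{s,t\}$ to $v$ has $c'$-length $h(v)$. Each link of $F$ gives arcs in both directions.

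Say that $z$ *dominates* $v$ if every such route to $v$ contains $z$. The dominators of $v$ include $v$ and are totally ordered by domination. Let $\tau(v)$ be the first of them. Then $\tau(s)=s$ and $\tau(t)=t$, and $\tau(z)=\tau(v)$ whenever $z$ dominates $v$.

If an arc $u\to v$ has $\tau(u)\ne\tau(v)$, then $v=\tau(v)$. Otherwise $\tau(v)$ would also dominate $u$. Hence, if $\tau$ changes across a link of $F$, both ends of that link are fixed points of $\tau$.

We claim that $\tau$ changes across some link of $P\setminus F$. Suppose not, and divide the nodes of $P$ into maximal consecutive runs on which $\tau$ is constant. The first and last nodes of a run are each $s$, $t$, or an end of an $F$-link across which $\tau$ changes. Both therefore equal the value of $\tau$ on the run. Since $P$ is simple, every run is a single node. So $\tau$ changes across every link of $P$, a contradiction.

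Choose $\ell=uv\in P\setminus F$ with $\tau(u)\ne\tau(v)$. No node dominates both $u$ and $v$. By Menger's theorem, there are two node-disjoint directed routes from $\{s,t\}$ to $\{u,v\}$. Together with $\ell$, they form a path $R$ with
$$c(R\setminus F)=c'(R)=h(u)+h(v)+c_\ell\le2r+c_\ell .\qquad∎$$

### B. Proof for Algorithm 1

We first prove two structural lemmas. We then establish a high probability event, correctness, and complexity.

#### 1) Segments that can be probed

Let $V_0=\emptyset$, and let $V_j$ be the node set of $R_1\cup\dots\cup R_j$. Order each $R_j$ from $s$ to $t$. A node of a segment $Z$ is *$j$-extreme* if it is the first or the last node of $R_j$ lying on $Z$. Such a node remains $j$-extreme in every subsegment containing it.

A segment of $H$ with at least one link is *exposed* if, for some $j$:

- no interior node lies in $V_{j-1}$;
- one end is $j$-extreme;
- the other end is $j$-extreme or lies in $V_{j-1}$.

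Every path of $H$ is exposed, with $j=1$.

**Lemma 8.**

1. *Every exposed segment fits a frame.*
2. *Every exposed segment with at least two links is a concatenation of two or three shorter exposed segments.*
3. *Every cycle of $H$ is formed by two exposed segments.*

*Proof.* (1) Let $Z$ have ends $x,y$ and be exposed with index $j$. If both ends are $j$-extreme, use the frame with $i=j$. It consists of the parts of $R_j$ before its first node on $Z$ and after its last.

Otherwise, say $y$ is $j$-extreme and $x\in R_i$ with $i<j$. Take $u=s$ if $y$ is first, and $u=t$ otherwise. Then $R_j[y,u]$ meets $Z$ only at $y$, so the walk defining the frame stops at a node $z\ne x$. Both this walk and $R_i$ avoid the interior of $Z$.

(2) Let $Z$ be exposed with index $j_0$. Let $j\ge j_0$ be the least index such that $R_j$ contains an interior node of $Z$. The interior avoids $V_{j-1}$. Each end is $j$-extreme or lies in $V_{j-1}$: this is the definition if $j=j_0$, and otherwise both ends lie in $V_{j_0}\subseteq V_{j-1}$.

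If some interior node is $j$-extreme, split $Z$ there. Both pieces are exposed with index $j$.

Otherwise the first and last nodes of $R_j$ on $Z$ are the two ends, say $x$ and $y$ respectively. Let $a$ be the last node of $R_j$ in the interior of $Z$. Let $a'$ be the first node of $R_j$ on $Z[a,y]$. Since $a$ precedes $y$ on $R_j$, we have $a'\ne y$. Split $Z$ into
$$Z[x,a],\qquad Z[a,a'],\qquad Z[a',y],$$
omitting the middle piece if $a=a'$. In each piece both ends are $j$-extreme.

(3) Let $j$ be least such that $V_j$ contains two nodes of the cycle. If the cycle avoids $V_{j-1}$, cut it at the first and last nodes of $R_j$ on it. Otherwise it has exactly one node $x$ in $V_{j-1}$. Then at least one of the first and last nodes of $R_j$ on the cycle is some $y\ne x$, and we cut at $x$ and $y$. In either case both arcs are exposed. ∎

#### 2) Best paths through a link

Fix positive weights $w$ on $H$. A *geodesic* is a lightest segment of $H$ between its ends. A segment is *plain* if it is a concatenation of at most four pieces, each a link or a geodesic. Subsegments of plain segments are plain.

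**Lemma 9.** *Suppose geodesics are unique, and each link $\ell$ of $H$ lies on a unique lightest path $P_\ell$. Then either $P_\ell$ is plain, or*
$$P_\ell=P_{\ell'}\triangle Y,\qquad w(P_{\ell'})<w(P_\ell),$$
*for some link $\ell'$ and some cycle $Y$ all of whose segments are plain. In the latter case, $w(Y)\le2w(P_\ell)$.*

*Proof.* Let $h(v)$ be the distance from $\{s,t\}$ to $v$. Fix a shortest-path forest with roots $s$ and $t$. Downward segments of this forest are geodesics.

*Reduction to links outside the forest.* Suppose $\ell$ is in the forest. Follow $P_\ell$ across $\ell$ in the downward direction. As long as it uses forest links it keeps descending, so it must reach a non-forest link $f$. Then $\ell$ lies on the forest segment from an end of $f$ to its root. Both ends of that segment lie on $P_f$.

If $\ell\notin P_f$, take the part of this forest segment that contains $\ell$ and runs between consecutive meetings with $P_f$. It is a geodesic. Substituting it into $P_f$ gives a path through $\ell$ of weight less than $w(P_f)\le w(P_\ell)$, which is impossible. So $\ell\in P_f$, and uniqueness gives $P_\ell=P_f$. We may therefore assume that $\ell=xy$ is outside the forest.

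*Excess.* The *excess* of a segment $S$ from a root to $v$ is $w(S)-h(v)\ge0$. Passing to an initial part of $S$ cannot increase the excess. Extending $S$ down the forest leaves it unchanged. A path through $\ell$ has weight $w_\ell+h(x)+h(y)$ plus the total excess of its two sides. Let $\chi$ be this total for $P_\ell$.

If $x$ and $y$ lie in different trees, the forest supplies two disjoint sides of excess zero, so $P_\ell$ is plain. Otherwise, let $Y$ be the cycle formed by $\ell$ and the forest, and let $a$ be its top node. This cycle consists of a link and at most two geodesics, so all its segments are plain.

*Approaches.* An *approach* is a pair of segments starting at $s$ and at $t$, each meeting $Y$ exactly at its last node. They must be node-disjoint, except that they may share a last node other than $a$.

Every approach can be changed, without increasing its total excess, into a disjoint one with a segment ending at $a$. If one segment already ends at $a$, nothing is needed. Otherwise $a$ is not a root. Climb the forest from $a$ until first meeting one of the segments. The meeting node is outside $Y$, so it lies on exactly one segment. Replace the rest of that segment by the forest segment down to $a$.

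The resulting approach ends at $a$ and at some $z\ne a$, say on the branch leading to $x$. Extend it from $z$ down to $x$ and from $a$ down to $y$, and add $\ell$. This gives a path through $\ell$ with the same total excess. Hence
$$\text{every approach has total excess at least }\chi. \tag{4}$$

*The exchange.* Cut the two sides of $P_\ell$ at their first nodes on $Y$, and apply the construction above. The resulting path has excess at most $\chi$, so it equals $P_\ell$. Thus $P_\ell$ meets $Y$ exactly in the arc from $a$ to $z$ that contains $\ell$.

The path $P'=P_\ell\triangle Y$ uses the forest segment from $a$ to $z$ instead. By uniqueness of geodesics it is strictly lighter, and its weight is $2h(z)+\chi$.

Any path through $z$ has weight $2h(z)$ plus the total excess of its two halves. Cutting those halves at their first nodes on $Y$ gives an approach, so by (4) the weight is at least $2h(z)+\chi$. Therefore $P'$ is a lightest path through $z$, and $P'=P_{\ell'}$ for a link $\ell'$ of $P'$ at $z$. Finally, $Y\subseteq P_\ell\cup P'$ gives the bound on $w(Y)$. ∎

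#### 3) High probability event

Consider one trial and put $w=\theta+\xi$. These weights are positive, and $\xi(X)\le\epsilon$ for every link set $X$.

For each pair of nodes, consider the family of segments of $H$ joining them. For each link, consider the family of paths of $H$ containing it. There are at most $2L^2$ families. Call a family *separated* if its lightest member is lighter than every other member by more than $\mu$.

If a family is not separated, some link $\ell$ distinguishes two members that are both within $\mu$ of the minimum. The least weight of a member containing $\ell$ and the least weight of a member avoiding $\ell$ then differ by at most $\mu$. With the other perturbations fixed, this holds for at most three values of $\xi_\ell$. So the probability that some family is not separated is at most
$$2L^2\cdot L\cdot\frac{3}{24L^3}=\frac14 .$$

By Lemma 2, all measurements in the trial are accurate with probability at least $3/4$. Hence, with probability at least $1/2$, all families are separated and all measurements are accurate. Assume this event.

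The score of a path $P$ lies between $\min\{w(P),M\}-\mu/2$ and $w(P)+\mu/2$. Since $\mu<1$,
$$w(P)\le M-1\ \text{ and }\ w(P')>w(P)+\mu\quad\Longrightarrow\quad P\text{ scores lower than }P'. \tag{5}$$

#### 4) Correctness

Call a segment a *target* if it is exposed, plain, and of weight at most $2\Lambda+2$. We show by induction that after $i$ repetitions of Step 2, $\mathcal Z$ contains every target with at most $i$ links.

Let $Z$ be such a target. By Lemma 8(2), it is a link or a concatenation of at most three shorter targets. It is therefore formed in repetition $i$. By Lemma 8(1), it fits a frame $\Phi$, and
$$w(\Phi\cup Z)\le(2T+1)+(2\Lambda+2)=M-1 .$$
Take the itinerary that lists the pieces of $Z$, with wildcards for its geodesics. By separation, every other segment following this itinerary is heavier by more than $\mu$. So $Z$ is selected, by (5).

After Step 2, $\mathcal Z$ thus contains all targets. In particular, it contains every plain path of weight at most $\Lambda+1$. By Lemma 8(3), $\mathcal Y$ contains every cycle of weight at most $2\Lambda+2$ whose segments are all plain.

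List the distinct paths $P_\ell$ of weight at most $\Lambda+1$ in nondecreasing order of weight. There are at most $L$ of them. We show by induction that after $i$ repetitions of Step 3, $\mathcal P$ contains the first $i$. By Lemma 9, each of these either lies in $\mathcal Z$ or is obtained from an earlier one by a cycle of $\mathcal Y$. It is therefore a candidate. By separation and (5), it is selected for its link.

Finally, if $\phi_H(\ell)\le\Lambda$, then
$$\theta(P_\ell)\le w(P_\ell)\le\phi_H(\ell)+\epsilon\le\Lambda+1 .$$
So a successful trial returns all the required paths. The probability that every trial fails is at most $\delta$.

#### 5) Complexity

The size of $\mathcal Z$ never exceeds the number of frame–itinerary pairs, and $|\mathcal P|\le L$. A trial therefore forms and scores $L^{O(1)}$ candidates. Each score costs $O(L^{O(1)}e^{2M}\epsilon^{-2})$, and $e^{2M}=O(e^{4(T+\Lambda)})$. This proves Lemma 3. ∎

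### C. Proof for Algorithm 2

#### 1) High probability event

Conditional on the past, and provided the hypothesis of Lemma 3 holds, the calls in round $i$ fail with probability at most $2\delta_i$. We verify below that this hypothesis holds as long as no earlier call has failed. Since $\sum_i2\delta_i<\delta$, we may assume that all calls succeed. Note also that $\theta^*\le d_c(s,t)\le b$.

#### 2) Correctness

*Losses stay bounded.* During discovery, every path in $\mathcal R$ has loss at most $2b+3$. This holds initially, and the acceptance test preserves it. A path in $\mathcal R^+$ therefore has loss at most $2(2b+3)+b=5b+6$.

Each member of $\mathcal R$ introduced a new link to $A$, and the remaining members of $\mathcal R^+$ correspond to distinct links outside $A$. Hence $|\mathcal R^+|\le L$, and Lemma 3 applies.

*Each round makes progress.* Suppose $F=P^*\cap A$ is not all of $P^*$. By (2), some path $R$ contains a link $\ell\in P^*\setminus A$ and satisfies $c(R\setminus F)\le b$. Then
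$$\theta(R)\le\theta(F)+c(R\setminus F)\le\theta^*+b\le2b .$$

Every link of $R$ outside $A$ lies on an ear of $A$ contained in $R\setminus F$. That ear has $c$-length at most $b$, so the algorithm puts a path through this link into $\mathcal R^+$. Thus $R$ lies in the union $H$ of $\mathcal R^+$, and $\phi_H(\ell)\le2b$.

By Lemma 3, $\mathcal P$ contains a path through $\ell$ of loss at most $2b+1$. Its estimate is at most $2b+2$, so $\ell$ belongs to the union of $\mathcal R$ at the end of the round. After $L$ rounds, this union contains $P^*$.

*Pruning keeps $P^*$.* In round $L+1$, every $\ell\in P^*$ has $\phi_H(\ell)=\theta^*$. So $\mathcal P$ contains a path through $\ell$ with estimate at most $\theta^*+2$. Every estimate is at least $\theta^*-1$. Consequently
$$\theta^*\le\lambda\le\theta^*+3,$$
and the retained paths cover $P^*$. Since $\lambda+3<2b+7$, each retained path has loss at most $\lambda+3$. Lemma 3 therefore applies throughout refinement.

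*The output is $P^*$.* Let $P\in\mathcal P$ differ from $P^*$, and choose $\ell\in P^*\setminus P$. The set $\mathcal P$ contains a path $P'$ through $\ell$ with $\hat\theta(P')\le\theta^*+2\epsilon$. Also $\hat\theta(P)\ge\theta^*-\epsilon$. Since $P'\ne P$, the path $P$ cannot pass the stopping test.

Once $\epsilon<\Delta/5$, Lemma 3 forces $P^*\in\mathcal P$, with estimate at most $\theta^*+\epsilon$. Because $\lambda+1\ge\theta^*+\Delta$, every other estimate is at least $\theta^*+\Delta-\epsilon$. The algorithm then stops.

#### 3) Complexity

There are $L+O(\log(2/\Delta))$ rounds. In discovery, $T+\Lambda=7b+6$, so Lemma 3 contributes the factor $O(e^{28b})$. In refinement, $T+\Lambda\le2\theta^*+9$, which gives $O((p^*)^{-8})$. The values $\epsilon^{-2}$ used in refinement sum to $O(\Delta^{-2})$.

Each round also measures at most $L\lceil\log_2(1/\delta_i)\rceil$ returned paths, with smaller caps. This accounts for the second logarithmic factor in (3). All other steps take polynomial time. This proves Theorem 4. ∎

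### D. Proofs of the Lower Bounds

Each use of a path $R$ can be realized by tossing a coin that succeeds with probability $p(R)$. On success the qubit is delivered intact, and on failure it is replaced by the maximally mixed state. Given the coins, nothing else in a protocol depends on the instance. It therefore suffices to prove lower bounds for classical randomized algorithms that choose paths and observe these coins.

*Proof of Theorem 5.* Let $P$ and $F$ attain the maximum in (2). Replace each link of $P\setminus F$ by an independent uniformly random member of its bundle, and call the resulting path $\tilde P$. Set $\theta_\ell=0$ on $\tilde P$ and $\theta_\ell=c_\ell$ elsewhere. Then $\tilde P$ is the unique best path, $p^*=1$, and every other path has loss at least $\min_\ell c_\ell$.

Call a path $R$ *informative* if it uses the bundle of some link of $P\setminus F$. For any other path, $p(R)$ does not depend on $\tilde P$. If $R$ is informative, switch its link in such a bundle to the one used by $P$. This leaves $c(R\setminus F)$ unchanged, so $c(R\setminus F)\ge B$.

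For $\ell\notin F$, let $q=e^{-c_\ell}$, and let $m\ge\max\{2,1/q\}$ be the size of its bundle. Then
$$\mathbb E\,p_\ell\le q+\frac{1-q}{m}\le q^{1/3}.$$
For $q\ge1/2$, the last step follows from $(1+q)/2\le q^{1/3}$. This holds at $q=1/2$ and $q=1$, and between them by concavity. For $q\le1/2$, it follows from $q(2-q)\le q^{1/3}$, since $q^{2/3}(2-q)$ is increasing on that range and is less than $1$ at $q=1/2$.

A path uses each bundle at most once. By independence, every fixed informative path satisfies
$$\mathbb E\,p(R)\le e^{-c(R\setminus F)/3}\le e^{-B/3}.$$

Consider a reference run, truncated after $N$ uses, in which every informative coin is forced to fail. This run is independent of $\tilde P$, so it outputs $\tilde P$ with probability at most $1/2$. Couple it with the real run so that they agree until an informative coin succeeds. A union bound over the queries of the reference run shows that this happens with probability at most $Ne^{-B/3}$. Hence $3/4\le1/2+Ne^{-B/3}$. ∎

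*Proof of Proposition 7.* Make one link from $s$ to the hub and one link from the hub to $t$ noiseless. Fix one link $\ell$ between $v_n$ and $v_{n+1}$, and give every remaining link parameter $1/2$. Consider the two instances $p_\ell=1$ and $p_\ell=1/2$. Both have $p^*=1$ and $\Delta=\log2$.

On any path through $\ell$, one of the two sides of $\ell$ avoids the hub. That side uses $n$ links of the line, so the path has parameter at most $2^{-n}$. All other paths have the same parameter in both instances. After $N$ uses, the two distributions of observations therefore have total variation distance at most $N2^{-n}$.

The loss of a path through $\ell$ differs between the instances by $\log2>2/3$. The required estimates would thus distinguish them with probability at least $3/4$, which needs total variation distance at least $1/2$. Hence $N\ge2^{n-1}$. ∎
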